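# Patient-by-Patient Safety of Dose-Finding Designs with Late-Onset Toxicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-to-event dose-finding design is regarded as cautious if it never assigns a higher dose than its complete-data counterpart would, were the pending outcomes known. This criterion concerns single decisions, and each decision changes the data behind all later ones. We ask whether a cautious design produces a safer trial. We first show that any two adaptive designs can be coupled on the same patients by an explicit bijection of enrollment orders. For interval-based and curve-free designs, including their dose-exclusion rules, caution then implies that no patient receives a higher dose than in the complete-data trial. The numbers of overdosed patients and of toxicities are therefore stochastically smaller at every sample size, for any accrual pattern and time-to-toxicity distribution. The guarantee survives some aggressive decisions, and a simple count identifies which. For the continual reassessment method the answer is negative: a cautious design can overdose a fraction of patients arbitrarily close to one, while the complete-data design overdoses finitely many. We give a modified suspension rule that restores the guarantee for every design.

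## 1. Introduction

In a phase I oncology trial, patients are followed for dose-limiting toxicity (DLT) in order to locate the maximum tolerated dose (MTD). A *complete-data design* waits for all earlier outcomes before it assigns the next dose. Examples are the continual reassessment method (CRM; O'Quigley et al., 1990), BOIN (Liu and Yuan, 2015), mTPI-2 (Guo et al., 2017), keyboard (Yan et al., 2017) and i3+3 (Liu et al., 2020). A *time-to-event design* shortens the trial by deciding while outcomes are pending. Examples are TITE-CRM (Cheung and Chappell, 2000), TITE-keyboard (Lin and Yuan, 2020) and POD-TPI (Zhou et al., 2020).

Zhou and Ji (2024) distinguish two risks of such designs. An *overdosing* decision assigns a dose above the MTD. An *incompatible* decision differs from the one that the complete-data design would make with the pending outcomes revealed. Only the second kind can be checked in a real trial. Zhou and Ji show that their Probability Suspension Rule can remove all aggressive incompatible decisions, and they report both risks in simulations.

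This leaves a basic question open. *Is a trial with no aggressive incompatible decision at least as safe as the complete-data trial?* Compatibility is judged on the history of the time-to-event trial itself. After one conservative decision, that is no longer a history the complete-data design would have produced.

The closest results that we know are of three kinds.

- Finite-sample properties of time-to-event designs, such as coherence and the monotonicity property of Lin and Yuan (2020), constrain one decision at a time.
- In the bandit literature, Joulani et al. (2013) handle delay by replaying an undelayed algorithm on queues of stored outcomes, and they bound the added expected regret. Meng et al. (2026) replay one policy on the data of another, drawing new observations when a queue is empty. We borrow the replay device from this work.
- Holmes and Salisbury (2012, Theorem 1.3) compare the visit counts of two nearest-neighbor walks driven by ordered stacks of arrows. Their crossing identities are used in our Section 4.

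These couplings attach randomness to doses, so the two trials contain different patients. They compare allocation counts or expected losses.

In this article, we compare the two trials on the *same patients*. When the replay runs out of data at a dose, we give it the trial's own most recently enrolled unused patient. Although this choice depends on the outcomes, the result has exactly the distribution of a complete-data trial. To our knowledge this fact is new. It yields a comparison for each patient, and hence for the whole distribution of any monotone measure of harm. It needs only exchangeability, so it also applies to a fixed group of patients arriving in random order, a setting studied by simulation in Oron and Hoff (2013).

The article is organized as follows. Section 2 reviews the designs, and Section 3 constructs the coupling. Section 4 answers the question positively for interval-based and curve-free designs. Section 5 answers it negatively for the CRM. Section 6 treats suspension rules, and Section 7 concludes. Proofs are in the appendix.

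## 2. Review of Designs and Incompatible Decisions

### 2.1. Setup

A trial has doses $1,\dots,J$ and enrolls $n$ cohorts of $c\ge1$ patients. All members of cohort $k$ receive the same dose $Z_k$. If the trial stops early, the remaining cohorts receive dose $0$, meaning no treatment.

Let $X_k(z)$ contain everything that would eventually be observed on cohort $k$ at dose $z$, including DLT indicators and onset times. We call $X_k=(X_k(z))_z$ the *profile* of the cohort. The complete history after $k$ cohorts is
$$\mathcal H_k=\big((Z_i,X_i(Z_i)):i\le k\big).$$

We assume that $X_1,\dots,X_n$ are exchangeable, and independent of the arrival times and of any randomization. This holds in the usual model of independent and identically distributed (i.i.d.) patients. Given the arrival times and the randomization, any time-to-event design $\mathcal A$, together with its suspension rules, makes $Z_k$ a function of $\mathcal H_{k-1}$. We use no other property of $\mathcal A$.

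### 2.2. Complete-Data Designs

A complete-data design $\mathcal A^*$ maps a complete history to a dose. We consider two classes in detail. Both start at dose 1, and $p_z$ denotes the true DLT probability at dose $z$.

**Table designs.** After a cohort at dose $z$, the outcomes accumulated at $z$ alone determine an *entry*. The possible entries are E (escalate), S (stay), D (de-escalate) and DU (de-escalate, and exclude $z$ and all higher doses). An E at dose $J$ or a D at dose 1 is recorded as S.

The next dose is $z+1$, $z$, $z-1$ or $z-1$ respectively, capped at one level below the lowest dose that has produced DU. Dose 0 is always followed by dose 0, so DU at dose 1 ends the trial. The interval-based and curve-free designs BOIN, mTPI-2, keyboard and i3+3 are table designs, with or without dose exclusion. BOIN gives E when the observed DLT rate is at most $\lambda^{\mathrm L}$, and D when it is at least $\lambda^{\mathrm R}$.

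**CRM.** The working model is $\phi(z,\alpha)=p_{0z}^{\exp(\alpha)}$, where $0<p_{01}<\dots<p_{0J}<1$. The prior on $\alpha$ has a positive density on $\mathbb R$. Let $\hat p_z$ be the posterior mean of $\phi(z,\alpha)$, and let $p^*$ be the target DLT rate. The recommended dose minimizes $|\hat p_z-p^*|$. It is assigned subject to escalating by at most one level.

### 2.3. Incompatible Decisions

The decision for cohort $k$ is *aggressive* if $Z_k>\mathcal A^*(\mathcal H_{k-1})$, and *conservative* if $Z_k<\mathcal A^*(\mathcal H_{k-1})$. We call $\mathcal A$ *cautious* if it never makes an aggressive decision. The Probability Suspension Rule with threshold zero produces a cautious design, provided that the probabilities of decisions are computed for $\mathcal A^*$ including its exclusion rule.

Caution does not order the doses in calendar order. Take $(p_1,p_2)=(0,1)$ and BOIN without exclusion. The complete-data doses are $1,2,1,2,\dots$, while one conservative stay gives $1,1,2,1,\dots$. The third cohort is overdosed only in the cautious trial. A comparison on the same patients must therefore allow them to be reordered.

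## 3. A Framework for Comparing Two Trials

In this section, $\mathcal A$ and $\mathcal A^*$ are arbitrary.

### 3.1. Replay

Given a history, run $\mathcal A^*$ from the beginning for at most $n$ steps. Whenever it requests dose $z$, supply the recorded outcome of the earliest unused cohort that received $z$. If there is no such cohort, the request is *open*.

The *replay* stops at the first open request. We call the requested dose the *replay dose*, and the unused cohorts *leftover*. An *extended replay* instead answers each open request with an arbitrary outcome and continues.

**Definition 3.1 (covered dose).** A dose $a$ is *covered* by a history if no extended replay makes an open request for a dose below $a$ before making one for $a$. Cohort $k$ is covered if $Z_k$ is covered by $\mathcal H_{k-1}$.

The replay dose is always covered, and so is dose 0. Dose 1 is covered if $\mathcal A^*$ never stops early. Coverage and the leftover set can both be determined from the trial record once follow-up is complete.

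### 3.2. The Matched Trial

Replay the final history $\mathcal H_n$, with one change. At each open request, take the *latest* unused cohort and give it the requested dose, reading its outcome from its profile. Then continue the replay with the remaining cohorts.

After $n$ steps, every cohort has been used once. We call the result the *matched trial*. Let $\pi(j)$ be the cohort used at step $j$, and let $Z_k^*$ be the dose that cohort $k$ receives in the matched trial.

**Theorem 3.1 (matching).**

1. The sequence $(X_{\pi(1)},\dots,X_{\pi(n)})$ has the same distribution as $(X_1,\dots,X_n)$. Thus the matched trial has exactly the distribution of a trial conducted with $\mathcal A^*$.
2. If cohort $k$ is not leftover in the replay of $\mathcal H_n$, then $Z_k=Z_k^*$.
3. If cohort $k$ is covered, then $Z_k\le Z_k^*$.

The proof is in Appendix A. Part (1) rests on a symmetry: the rule "earliest at the same dose, otherwise latest" is undone by the same rule with the two designs exchanged.

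A *harm measure* is a symmetric function of the $n$ pairs $(X_k,Z_k)$ that is nondecreasing in each dose. The number of patients above the MTD and the highest dose used are harm measures. So is the number of DLTs, if a patient with a DLT at one dose would have one at every higher dose.

For i.i.d. patients with $p_1\le\dots\le p_J$, this last condition is no restriction. The distribution of either trial depends only on the marginal distributions of the $X_k(z)$. We may therefore generate each patient's DLT indicators from a single uniform variable.

**Corollary 3.1.** If all cohorts are covered almost surely, every harm measure is stochastically no larger under $\mathcal A$ than under $\mathcal A^*$. For an arbitrary design, let $V$ count the cohorts that are both leftover and not covered. The number of patients above the MTD then exceeds that in the matched trial by at most $cV$.

## 4. Interval-Based and Curve-Free Designs

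Let $\mathcal A^*$ be a table design. Any history determines an entry for each treated cohort, whether or not the design followed that entry. Let $E_z$ and $D_z$ count the E and D entries at dose $z$.

**Definition 4.1 (permitted dose).** A dose $a\ge1$ is *permitted* by a history if no dose $z\le a$ has produced DU, and
$$a=1\qquad\text{or}\qquad E_{a-1}>D_a. \tag{4.1}$$
Dose 0 is always permitted. Cohort $k$ is permitted if $Z_k$ is permitted by $\mathcal H_{k-1}$.

In words, each E earns one admission to the next dose, and each D at that dose cancels one. An admission that is not used at once can be used later.

**Theorem 4.1 (safety).** Let $\mathcal A^*$ be a table design, and let $k\le n$.

1. If none of the first $k$ decisions is aggressive, the first $k$ cohorts are permitted.
2. If the first $k$ cohorts are permitted, they are covered.

In particular, under a cautious design, $Z_i\le Z_i^*$ for every cohort $i$.

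The proof is in Appendix B. Combining it with Corollary 3.1 answers our question.

**Corollary 4.1.** Under a cautious version of a table design, the number of overdosed patients, the number of DLTs and every other harm measure are stochastically no larger than under the complete-data design. This holds for every sample size, accrual pattern and time-to-toxicity distribution.

**Remark 4.1.** The design $\mathcal A$ may itself be a complete-data design. If one decision table is entrywise no more aggressive than another, in the order DU $<$ D $<$ S $<$ E, then it is cautious relative to the other. Lowering either BOIN boundary, or tightening the exclusion rule, is therefore safer patient by patient.

Condition (4.1) is weaker than caution. Table 4.1 shows a trial judged against BOIN with $p^*=0.3$, for which $(\lambda^{\mathrm L},\lambda^{\mathrm R})\approx(0.236,0.358)$.

**Table 4.1.** A trial with an aggressive decision in which every cohort is permitted.

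| Cohort | Dose | Decision | DLTs / patients at this dose | Entry | Matched dose |
|---|---|---|---|---|---|
| 1 | 1 | compatible | 0/3 | E | 1 |
| 2 | 2 | compatible | 0/3 | E | 2 |
| 3 | 2 | conservative | 2/6 | S | 3 |
| 4 | 3 | aggressive | 1/3 | S | 3 |
| 5 | 3 | compatible | 2/6 | S | 3 |

Cohort 4 uses the admission earned by cohort 2. The replay takes cohorts 1, 2, 4 and 5, and then makes an open request for dose 3, which goes to cohort 3.

One might expect a long run of conservative decisions to justify more than (4.1) allows. The next result shows that, for a guarantee valid at all sample sizes, it does not.

**Proposition 4.1 (sharpness).** Let $\mathcal A^*$ be BOIN without exclusion, and let patients be i.i.d. Let $h$ be any finite history of doses and DLT outcomes in which all cohorts are permitted. Suppose that dose $a\ge2$ is not permitted by $h$, and that a further cohort at dose $a-1$ with $c$ DLTs would not produce E. Assume that
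$$0<p_1\le\dots\le p_J<1,\qquad p_{a-1}>\lambda^{\mathrm L},\qquad p_a>\lambda^{\mathrm R}.$$
Then there is a design whose only unpermitted assignment is to give dose $a$ after $h$, with the following property. For some $m$ and all large $n$, it is strictly more likely than $\mathcal A^*$ to treat more than $m$ cohorts at doses $a$ or higher.

The proof is in Appendix B. The assumptions allow $a-1$ to be the MTD. The condition on the further cohort excludes only the case in which the missing E is certain to occur at the next visit to $a-1$.

## 5. The Continual Reassessment Method

Under a table design, extra data at a low dose cannot change the entries at a higher dose. Under the CRM, extra data at a low dose move the whole fitted curve, and the conclusion of Section 4 fails.

Let $c=1$, let patients be i.i.d. with $p_1\le\dots\le p_J$, and let $\mathcal A^*$ be the CRM of Section 2.2, with no exclusion rule. Define $\alpha_1<\dots<\alpha_{J-1}$ by
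$$\phi(x,\alpha_x)+\phi(x+1,\alpha_x)=2p^*,$$
and put
$$\mu_z(\alpha)=\frac{-\log\phi(z,\alpha)}{1-\phi(z,\alpha)}\,\{p_z-\phi(z,\alpha)\}.$$

**Theorem 5.1 (failure of caution).** Suppose that $p_d=p^*$ for some $2\le d<J$, and that
$$p_1<\phi(1,\alpha_d),\qquad p_{x+1}>\phi(x+1,\alpha_x)\quad\text{for } d\le x<J.$$
Set $\mu_-=-\mu_1(\alpha_d)$, $\mu_+=\max_{z>d}\mu_z(\alpha_d)$, and
$$w=\frac{\mu_-}{\mu_-+\mu_+}\in(0,1).$$

1. In an unending trial, the CRM almost surely treats only finitely many patients above dose $d$.
2. Consider the cautious design that gives dose 1 to the first $\lceil(1-w)n\rceil$ patients and follows the CRM afterwards. Its fraction of patients above dose $d$ converges in probability to $w$.

The proof is in Appendix C. Part (1) is a consistency statement of the kind proved by Shen and O'Quigley (1996) and Azriel (2012). It is included to provide the contrast with part (2).

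With $J=3$ and $d=2$, letting $p_3$ decrease to $\phi(3,\alpha_2)$ sends $w$ to one. The limiting DLT rate of the cautious design then exceeds $p^*$, so it also causes more toxicities than the CRM.

The effect is large in an ordinary scenario too. Scenario 3 of Zhou and Ji (2024) has $p^*=0.2$ and
$$(p_1,\dots,p_7)=(0.02,\,0.05,\,0.20,\,0.28,\,0.34,\,0.40,\,0.44).$$
Their skeleton satisfies $\phi(x,\alpha_x)=0.15$ and $\phi(x+1,\alpha_x)=0.25$ for every $x$. This gives $\phi(1,\alpha_3)\approx0.0286$, $\mu_-\approx0.0316$ and $\mu_+\approx0.0555$. Hence $w\approx0.36$.

**Remark 5.1.** TITE-CRM with a zero suspension threshold can behave in this way. Suppose that it recommends dose 1 after the first outcome, that a long waiting list is then enrolled at once, and that later patients arrive more than one assessment window apart. Patients with zero follow-up leave the recommendation unchanged, and dose 1 is never aggressive. The whole list therefore receives dose 1, after which the design coincides with the CRM.

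The assignments to dose 1 in Theorem 5.1 are all covered. The harm comes from later, fully compatible decisions that rely on leftover data.

## 6. Practical Considerations

### 6.1. A Suspension Rule

Theorem 3.1 suggests changing the event monitored by the Probability Suspension Rule.

**Coverage Rule.** Give dose $a$ to cohort $k$ only if the posterior predictive probability that $a$ is not covered by $\mathcal H_{k-1}$ is at most $q$. Otherwise choose a dose that passes this test, or suspend enrollment.

Suppose that $q=0$ and that every completion of the pending DLT outcomes has positive predictive probability. Then all cohorts are covered, whatever the true distribution. Corollary 3.1 therefore applies to every complete-data design based on these outcomes, including the CRM.

For $q>0$, suppose that the data come from the Bayesian model in use. Summing the probabilities over cohorts gives $\mathbb E V\le qn$. The expected number of overdosed patients then exceeds that of the complete-data design by at most a fraction $q$ of the maximum sample size.

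For a table design there is a simpler rule: use only doses that are permitted under every completion. If additional DLTs never make an entry more aggressive, it suffices to check Definition 4.1 with all pending outcomes counted as DLTs. By Theorem 4.1(1), this rule allows every trial that the zero-threshold Probability Suspension Rule allows. It also allows backfilling a lower permitted dose and then returning directly to the higher one.

### 6.2. Enrollment Without Suspension

Always giving dose 1 would be safe and fast, so the guarantee is useful only if it is compatible with little underdosing. Consider the following design. If the replay dose is the same under all completions, assign it. Otherwise assign the highest dose that is permitted under all completions.

**Proposition 6.1.** Let $\mathcal A^*$ be BOIN without exclusion, and let patients be i.i.d. Suppose that only the last $r$ cohorts can be pending at any enrollment. Suppose also that every $p_z$ is at distance at least $\Delta>0$ from both boundaries. Then the design above never suspends enrollment, satisfies $Z_k\le Z_k^*$ for all $k$, and has
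$$\mathbb E\,\#\{k:Z_k<Z_k^*\}\le rJ\left(\frac{2r}{\Delta}+\frac{4}{c\Delta^2}\right)\qquad\text{for every } n.$$

The proof is in Appendix B. The bound does not grow with $n$, although its constant is too crude for phase I sample sizes. In an actual trial, the observed number of leftover cohorts bounds the same count.

## 7. Concluding Remarks

We have shown that avoiding aggressive incompatible decisions protects every patient under a table design, and that it need not protect patients under the CRM. Coverage gives the guarantee for all designs. A safety committee can check it from the trial record without knowing the MTD.

The results have three limits. First, they concern the patients within the trial and do not order the dose selected at its end. Second, Theorem 4.1 allows the complete-data design to stop for toxicity at dose 1, but not because enough patients have accumulated at some dose. Third, Theorem 5.1 is a large-sample result for the CRM without exclusion. The size of that effect in small trials with safety rules remains to be determined.

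## Appendix A. The Matched Trial

**Lemma A.1 (symmetry).** Let $z_1,\dots,z_n$ and $z'_1,\dots,z'_n$ be two sequences. For $j=1,\dots,n$ in turn, let $\pi(j)$ be the smallest unused $i$ with $z_i=z'_j$, or the largest unused $i$ if there is none. Write $\rho=\pi^{-1}$ and
$$R_i=\{1,\dots,n\}\setminus\{\rho(1),\dots,\rho(i-1)\}.$$
Then $\rho(i)$ is the smallest $j\in R_i$ with $z'_j=z_i$, or the largest element of $R_i$ if there is none.

*Proof.* Note that $R_i=\{j:\pi(j)\ge i\}$. Let $j\in R_i$ with $j<\rho(i)$. At step $j$ the index $i$ was unused, yet $\pi(j)>i$. Hence $z'_j\ne z_i$. If $z'_{\rho(i)}=z_i$, this proves the claim.

Otherwise $i$ was the largest unused index at step $\rho(i)$. All larger indices were then used earlier, so $\rho(i)=\max R_i$. By the first paragraph, no $j\in R_i$ has $z'_j=z_i$. ∎

*Proof of Theorem 3.1.* (1) Condition on the arrival times and the randomization. Fix $n$ labeled profiles $x_1,\dots,x_n$. For a permutation $\sigma$, run $\mathcal A$ on $x_{\sigma(1)},\dots,x_{\sigma(n)}$, obtaining doses $z_1,\dots,z_n$. The matched trial uses the labels in the order $\Phi_x(\sigma)=\sigma\circ\pi$. We show that $\Phi_x$ is injective.

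Suppose that $\tau=\Phi_x(\sigma)$ is given. Running $\mathcal A^*$ on $x_{\tau(1)},\dots,x_{\tau(n)}$ recovers the requested doses $z'_1,\dots,z'_n$. Suppose inductively that $\sigma(l)$ and $\rho(l)$ are known for all $l<i$. The design $\mathcal A$ determines $z_i$ from the first $i-1$ profiles. Lemma A.1 then determines $\rho(i)$, and $\sigma(i)=\tau(\rho(i))$. Thus $\tau$ determines $\sigma$, and $\Phi_x$ is a bijection of the $n!$ permutations.

Write $X_\sigma=(X_{\sigma(1)},\dots,X_{\sigma(n)})$. For bounded measurable $f$, exchangeability gives the first and last equalities in
$$\mathbb E f(X_\pi)=\mathbb E\,\frac1{n!}\sum_\sigma f(X_{\Phi_X(\sigma)})=\mathbb E\,\frac1{n!}\sum_\tau f(X_\tau)=\mathbb E f(X).$$
The matched trial is the design $\mathcal A^*$ run on $X_\pi$, so (1) follows.

(2) The matched trial agrees with the replay until the first open request. Every cohort used before then keeps its dose.

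(3) Suppose that cohort $k$ is covered and $Z_k^*\ne Z_k$. Then it answered an open request at some step $j$. Cohort $k$ was unused before step $j$, so every earlier open request was answered by a cohort later than $k$.

It follows that, before step $j$, cohorts earlier than $k$ were used only at their own doses, in order, and whenever one was available. The first $j-1$ steps are therefore the start of an extended replay of $\mathcal H_{k-1}$. The open requests of that extended replay are exactly the requests answered by cohorts later than $k$.

None of these requests was for dose $Z_k$, since cohort $k$ would have been the earliest unused cohort at that dose. The request for $Z_k^*$ at step $j$ is also open in this extended replay. Definition 3.1 now gives $Z_k^*\ge Z_k$. ∎

## Appendix B. Table Designs

Let $E_z(l)$ and $D_z(l)$ count the E and D entries among the first $l$ cohorts at dose $z$. For a given history, let $u_z$ be the number of cohorts at dose $z$.

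A trial conducted by $\mathcal A^*$ starts at dose 1 and moves by at most one level. Suppose that it has treated $v_x$ cohorts at each dose $x$. Let $z\ge2$, and suppose that no dose up to $z$ has produced DU. Counting crossings between $z-1$ and $z$ gives
$$E_{z-1}(v_{z-1})-D_z(v_z)=\mathbb 1\{\text{the next dose is at least } z\}. \tag{B.1}$$

In the absence of exclusion, it follows that the replay dose $a$ is always permitted. Indeed, for $a\ge2$ we have $v_a=u_a$, and so
$$E_{a-1}(u_{a-1})\ge E_{a-1}(v_{a-1})=D_a(u_a)+1.$$

*Proof of Theorem 4.1.* (1) Put $B_z=E_{z-1}-D_z$ for $z\ge2$. As long as all cohorts are permitted, every $B_z$ is nonnegative. This is because $B_z$ falls only when dose $z$ is used, and then by at most one.

We show by induction on $i\le k$ that all doses up to $Z_i$ are permitted by $\mathcal H_{i-1}$. This holds for $i=1$, since $Z_1\le1$. Assume it for some $i<k$, and write $d=Z_i$. If $d=0$, then $Z_{i+1}=0$.

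Otherwise $Z_{i+1}\le\mathcal A^*(\mathcal H_i)\le d+1$, and the cap ensures that no dose up to $Z_{i+1}$ has produced DU. It remains to check (4.1).

- For $2\le z<d$, the value $B_z$ is unchanged and positive.
- If $Z_{i+1}\ge d\ge2$, the new entry is E or S, so $B_d$ stays positive.
- If $Z_{i+1}=d+1$, the new entry is E, so $B_{d+1}\ge1$.

This completes the induction.

(2) Take a history in which all cohorts are permitted, and a dose $a\ge1$ that it permits. Suppose that $a$ is not covered. Then, in some extended replay, the first open request for a dose at most $a$ is for some $x<a$.

Until that moment, only recorded cohorts have been used at doses up to $a$. None of them produced DU. Hence $x\ge1$, and (B.1) applies for $2\le z\le a$. The numbers of cohorts used satisfy $v_z\le u_z$ for $z\le a$, and $v_x=u_x$.

We claim that $v_z=u_z$ for $x\le z\le a$. Suppose that $x<z\le a$ and $v_{z-1}=u_{z-1}$. The next dose is $x<z$, so (B.1) gives
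$$D_z(v_z)=E_{z-1}(u_{z-1}). \tag{B.2}$$
If $u_z=0$, there is nothing to prove. Otherwise, the last recorded cohort at dose $z$ was permitted, and therefore
$$D_z(u_z-1)<E_{z-1}(u_{z-1}).$$
Together with (B.2), this forces $v_z=u_z$.

Taking $z=a$ in (B.2) now gives $D_a(u_a)=E_{a-1}(u_{a-1})$, contrary to (4.1). So $a$ is covered. Applying this to $\mathcal H_{i-1}$ and $Z_i$ for each $i\le k$ proves (2). ∎

For the next two proofs, generate in advance an independent i.i.d. sequence of cohort outcomes for each dose. The $l$th cohort treated at dose $z$ receives the $l$th outcome of sequence $z$. For i.i.d. patients, this gives every design its correct distribution.

*Proof of Proposition 4.1.* Let $\mathcal A$ follow the doses of $h$ as long as the outcomes agree with $h$. If it completes $h$, it gives dose $a$ once. At all other times it gives the replay dose. Its only unpermitted assignment is then the specified one.

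Run $\mathcal A$ and $\mathcal A^*$ indefinitely on the same sequences. Let $T$ and $T^*$ be their total numbers of cohorts at doses $a$ or higher. The replay of the history of $\mathcal A$ is an initial segment of the trial under $\mathcal A^*$. This segment lengthens each time the replay dose is given. Hence the total count of $\mathcal A$ at each dose is at least that of $\mathcal A^*$, and $T\ge T^*$.

Let $u_z$ be the counts in $h$. Let $F$ be the event that $h$ occurs and that sequence $a-1$ has no E after position $u_{a-1}$. At dose $a-1$, the number of DLTs minus $\lambda^{\mathrm L}$ times the number of patients is a random walk with positive drift. By assumption, it is positive after one further cohort with $c$ DLTs. With positive probability it never falls below that value. Thus $\Pr(F)>0$.

On $F$, the whole of sequence $a-1$ contains at most $D_a(u_a)$ entries E. By (B.1), $\mathcal A^*$ then treats at most $u_a$ cohorts at dose $a$, whereas $\mathcal A$ treats at least $u_a+1$.

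Moreover, $T^*<\infty$ almost surely on $F$. Otherwise, let $z>a$ be the lowest dose above $a$ that $\mathcal A^*$ uses infinitely often. Since $p_z>\lambda^{\mathrm R}$, its entries are eventually all D. Then $z-1\ge a$ is also used infinitely often, which is a contradiction.

Therefore $T\ge T^*$ always, and $\Pr(T^*=m<T)>0$ for some finite $m$. This gives $\Pr(T>m)>\Pr(T^*>m)$. By monotone convergence, the same strict inequality holds for the counts among the first $n$ cohorts when $n$ is large. ∎

*Proof of Proposition 6.1.* Dose 1 is always permitted, so the design never suspends. Every assigned dose is permitted, so $Z_k\le Z_k^*$ by Theorems 4.1 and 3.1. A cohort given the replay dose is never leftover. By Theorem 3.1(2), it suffices to count the enrollments at which the replay dose is undetermined.

Call an entry *fragile* if it can be changed by altering the outcomes of at most $r$ cohorts. The replay depends only on the entries. If it is undetermined at an enrollment, one of the preceding $r$ cohorts has a fragile entry. Each fragile entry thus accounts for at most $r$ such enrollments.

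If the $l$th entry at dose $z$ is fragile, the observed DLT rate is within $r/l$ of a boundary. For $l\ge2r/\Delta$, that rate then differs from $p_z$ by at least $\Delta/2$. By Hoeffding's inequality, this has probability at most $2e^{-cl\Delta^2/2}$. The expected number of fragile entries at each dose is therefore at most
$$\frac{2r}{\Delta}+\sum_{l\ge1}2e^{-cl\Delta^2/2}\le\frac{2r}{\Delta}+\frac4{c\Delta^2}.$$
Multiplying by $rJ$ gives the result. ∎

## Appendix C. The Continual Reassessment Method

Let $g(z,y,\alpha)$ be minus the derivative in $\alpha$ of the log-likelihood of outcome $y$ at dose $z$. With $t=-\log\phi(z,\alpha)$,
$$g(z,1,\alpha)=t,\qquad g(z,0,\alpha)=-\frac{t}{e^t-1}.$$
Both functions are continuous and strictly increasing in $\alpha$. Their mean under the true DLT probability is $\mu_z(\alpha)$.

Let $Y_i$ be the DLT indicator of patient $i$, and write
$$S_m(\alpha)=\sum_{i\le m}g(Z_i,Y_i,\alpha).$$
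Let $\hat d_m$ be the dose recommended after $m$ patients. The CRM assigns $\min(\hat d_m,Z_m+1)$.

**Lemma C.1.** For each $x<J$ and $\eta>0$, there is an $m_0$ such that, for every data set of size $m\ge m_0$,
$$S_m(\alpha_x)\le-\eta m\ \Longrightarrow\ \hat d_m>x,\qquad\quad S_m(\alpha_x)\ge\eta m\ \Longrightarrow\ \hat d_m\le x.$$

*Proof.* Choose $\varepsilon>0$ such that $|g(z,y,\alpha)-g(z,y,\alpha_x)|\le\eta/2$ for all $z$ and $y$ whenever $|\alpha-\alpha_x|\le3\varepsilon$.

Suppose that $S_m(\alpha_x)\le-\eta m$. The log-likelihood then has derivative at least $\eta m/2$ on $(-\infty,\alpha_x+3\varepsilon]$. So the likelihood on $[\alpha_x+2\varepsilon,\alpha_x+3\varepsilon]$ is at least $e^{\eta\varepsilon m/2}$ times its supremum on $(-\infty,\alpha_x+\varepsilon]$. The posterior mass of the latter set thus tends to zero, uniformly over such data sets. For large $m$,
$$\hat p_x+\hat p_{x+1}\le\phi(x,\alpha_x+\varepsilon)+\phi(x+1,\alpha_x+\varepsilon)+o(1)<2p^*.$$
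Since $\hat p_z$ is strictly increasing in $z$, this implies $\hat d_m>x$. The other implication is symmetric. ∎

*Proof of Theorem 5.1.* For fixed $x$, write
$$S_m(\alpha_x)=\sum_{i\le m}\mu_{Z_i}(\alpha_x)+M_m,$$
where $M_m$ is a martingale with bounded increments.

(1) We use downward induction on $x=J-1,\dots,d$. Assume that doses above $x+1$ are almost surely used finitely often, which is vacuous for $x=J-1$. Set
$$\gamma=\min_{z,y}\{g(z,y,\alpha_x)-g(z,y,\alpha_{x-1})\},\qquad \nu=\min\{\mu_x(\alpha_x),\,\mu_{x+1}(\alpha_x)\}.$$
Strict monotonicity gives $\gamma>0$. The assumptions give $\nu>0$, because $p_x\ge p^*>\phi(x,\alpha_x)$ and $p_{x+1}>\phi(x+1,\alpha_x)$.

Suppose that $m$ is large and $S_m(\alpha_x)<\gamma m/2$. Then $S_m(\alpha_{x-1})<-\gamma m/2$. Increments are bounded, so $S_i(\alpha_{x-1})\le-\gamma i/4$ for $m-J\le i\le m$. By Lemma C.1, $\hat d_i\ge x$ for all these $i$, and hence $Z_{m+1}\ge x$.

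Consequently there is an almost surely finite $m_1$ such that, for $m\ge m_1$,
$$S_m(\alpha_x)<\gamma m/2\quad\Longrightarrow\quad Z_{m+1}\in\{x,x+1\}.$$
Let $k$ be the last time in $[m_1,m]$ at which $S_k(\alpha_x)\ge\gamma k/2$, with $k=m_1$ if there is none. The martingale strong law gives $\max_{i\le m}|M_i|=o(m)$ almost surely. Therefore
$$S_m(\alpha_x)\ge S_k(\alpha_x)+\nu(m-k)-o(m)\ge\min(\gamma/2,\nu)\,m-o(m).$$
By Lemma C.1, $\hat d_m\le x$ for all large $m$. This completes the induction, and the case $x=d$ is (1).

(2) The design is cautious because the CRM never assigns a dose below 1. Take $x=d$ and $K=\lceil(1-w)n\rceil$. By Doob's inequality, the event $\max_{m\le n}|M_m|\le n^{2/3}$ has probability tending to one. Fix $\varepsilon\in(0,w)$. We show that on this event, for large $n$,
$$\hat d_m>d\qquad\text{for all } K\le m\le(1-\varepsilon)n.$$

Suppose that $\hat d_i>d$ for $K\le i<m$. Then all but at most $d-1$ of patients $K+1,\dots,m$ received a dose above $d$. Since $(\mu_-+\mu_+)(1-w)=\mu_+$,
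$$S_m(\alpha_d)\le-\mu_-K+\mu_+(m-K)+O(n^{2/3})=-\mu_+(n-m)+O(n^{2/3}).$$
For large $n$, the right side is at most $-\varepsilon\mu_+m/2$. As $m\ge K\to\infty$, Lemma C.1 gives $\hat d_m>d$, which completes the induction.

Thus, with probability tending to one, at least $(w-\varepsilon)n-O(1)$ patients are treated above $d$. At most $n-K\le wn$ patients can be. Letting $\varepsilon\downarrow0$ proves (2). ∎
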